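\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\begin{document}
\title{Small-Loss and Gap-Dependent Individual Regret in\\
Cooperative Nonstochastic Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $N$ agents plays the same nonstochastic $K$-armed bandit for $T$
steps and forwards observations along the edges of an unknown connected graph.
We give a policy under which each agent has regret
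$\tO\big(\sqrt{(1+K/N)L^*}+K/N+\sqrt K\big)$ with high probability, where
$L^*\le T$ is the loss of the best action. Up to logarithmic factors and
additive terms, this replaces the horizon by $L^*$ and the agent's degree by $N$
in the bound of \citet{baron}. The full form of our bound depends on how fast the
balls around the agent grow. We show that it is optimal up to factors
polylogarithmic in $KT$, for every graph, every agent and every value of $L^*$.
The agents need not know the graph, $N$ or $L^*$. When the actions are separated
by gaps $\Delta_i$, the same policy, with a confidence level set by an upper bound
on $N$, has individual regret
$\tO\big(1/\Delta_{\min}+\frac1N\sum_i1/\Delta_i+\sqrt K\big)$.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner repeatedly picks one of $K$
actions and sees the loss of that action alone. Its regret is the amount by
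which its total loss exceeds $L^*$, the total loss of the best action. Against
arbitrary losses, the best possible regret over $T$ steps has order $\sqrt{KT}$.

Many loss sequences are much easier than this, and a single learner can exploit
them without knowing about them in advance. If the best action rarely fails, the
regret can be $\tO(\sqrt{KL^*}+K)$, which is called a small-loss bound
\citep{allenberg,lykouris}. If each suboptimal action $i$ is worse on average by
$\Delta_i$, the regret can be $\tO(\sum_i1/\Delta_i)$, while the worst-case
guarantee is kept \citep{bubeck}.

We ask what becomes of these guarantees when $N$ agents face the same losses and
communicate over a graph. On a clique the agents can pool their observations at
once, and the worst-case regret of each is $\tO(\sqrt{(1+K/N)T})$
\citep{seldin,cgm}. On other graphs, most observations arrive late.

For general graphs, \citet{baron} proved that when $T\ge K^2\ln K$, all agents
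$v$ can simultaneously have expected regret
\begin{equation}\label{eq:old}
\tO\left(\sqrt{\left(1+\frac{K}{|\N(v)|}\right)T}\right),
\end{equation}
where $\N(v)$ consists of $v$ and its neighbors. \citet{qiu} obtained
$\tO(\sqrt{(\varrho^{-1/2}+K/N)T})$, where $\varrho$ is the spectral gap of the
network, together with small-loss and gap-dependent versions. Their method
treats all feedback as delayed by about $\varrho^{-1/2}$ steps. On a path with
$N\ge K$ agents, neither of these two rates improves on $\sqrt{KT}$. The bound
of \citet{cgm} gives $\tO(K^{1/4}\sqrt T)$ there, on average over the agents.

Our main result determines the individual regret, up to logarithmic factors, as
a function of the graph, the agent and $L^*$. Let $\N_r(v)$ be the ball of
radius $r$ around $v$, and let $\tau_v$ be the least $r$ with $r|\N_r(v)|\ge K$.
We give one policy under which each agent $v$ has, with high probability, regret
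$\tO(\Psi_v(L^*))$, where
\[
\Psi_v(L)=\tau_v+\max_{\tau_v\le r\le L}\sqrt{\frac{rK}{\min\{|\N_r(v)|,K\}}}
\]
(Theorem~\ref{thm:main}). Conversely, every policy has regret
$\Omega(\min\{T,\Psi_v(L)\})$ on some sequence with $L^*\le L$, even if all the
other agents work only for $v$ (Theorem~\ref{thm:lower}). The upper bound implies
\eqref{eq:old} with no restriction on $T$. On every connected graph it is also
\[
\tO\left(\sqrt{\left(1+\frac KN\right)L^*}+\frac KN+\sqrt K\right).
\]
For instance, when $N\ge K$ the rate is $\sqrt{L^*}+\sqrt K$ on a path and
$\sqrt{L^*}+K^{1/3}$ on a square grid. The same policy has a gap-dependent bound
that involves neither the diameter nor the spectral gap (Theorem~\ref{thm:gap}).

The policy separates two tasks. First, the agents jointly estimate the
cumulative loss of every action, and revise their estimates of old losses as
distant observations arrive. Second, each agent uses these estimates only to
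form a shortlist of polylogarithmically many actions. It chooses within the
shortlist by its own feedback, which has no delay. The difficulty is that agents
pay for what they sample, so they must sample an action less once it has fallen
far behind. If that action later returns to the lead, its estimate is poor. We
show that such a comeback pays for itself: by following the action while it
catches up, an agent gains more than the estimation errors cost it.

Two qualifications apply to the comparison with \citet{baron}. Our agents
forward the messages they receive, as in \citet{cgm}, so they communicate more.
Also, our logarithmic factors are larger, and we have not optimized them. The
gain is in the polynomial dependence on $K$, $T$ and the graph.

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:probe}
and~\ref{sec:short} describe the two parts of the policy.
Section~\ref{sec:analysis} proves the upper and lower bounds, and
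Section~\ref{sec:conc} lists what remains open.

\subsection{Additional related works}

Cooperation in nonstochastic bandits goes back to \citet{awerbuch}, and was
extended to linear losses by \citet{ito}. \citet{yi} removed the logarithmic
factor from \eqref{eq:old} when $K$ is large relative to the degrees. They also
state a lower bound of order $\sqrt{KT/|\N(v)|}$, in a model where a message
holds only its sender's current action, loss and distribution. That bound does
not apply when observations are forwarded. The model of \citet{qiu} is harder
than ours, since losses may differ between agents, and there a dependence on the
spectral gap is necessary. For stochastic bandits with independent samples for
each agent, \citet{barnea} proved the diameter-free individual bound
$\tO(\frac1N\sum_i1/\Delta_i+K)$, and a lower bound containing a $\sqrt K$ term.

Several of our tools are known. The sampling rule is a multi-scale form of
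successive elimination \citep{evendar}, and the confidence bounds use implicit
exploration \citep{kocak,neu}. Capping a neighborhood size at $K$, and relying on
a nearby agent with a larger neighborhood, follow \citet{baron}. Selecting
several perturbed leaders is due to \citet{falck}, building on \citet{kalai}.
Learning over a small, changing pool of actions against an oblivious adversary
appears in work on low-memory prediction \citep{pengzhang,pengrub}. Within the
shortlist we run a variant of GREEN-IX \citep{lykouris}, which uses the freezing
of \citet{allenberg}, combined with fixed share \citep{herbster}. Negative regret
was used to pay for exploration by \citet{qian}, in a single-agent problem. The
second half of our lower bound adapts the argument of \citet{auer}.

\section{Preliminaries}\label{sec:prelim}

The action set is $A=\{1,\dots,K\}$ and the horizon is $T$, where $K,T\ge2$. The
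$N$ agents are the vertices of a connected undirected graph $G$. We write
$\N_r(v)=\{u:\mathrm{dist}_G(u,v)\le r\}$ and $\N(v)=\N_1(v)$. An oblivious
adversary fixes losses $\ell_t(i)\in[0,1]$ that are common to all agents. In step
$t$, agent $v$ plays an action $I_t(v)$, observes its loss, and then exchanges
messages with its neighbors. Agents have distinct identifiers and private
randomness, and they know $K$ and $T$. ``Time $t$'' means the end of step $t$, and
$\E_t$ denotes expectation given everything that precedes step $t$.

Let $L_t(i)=\sum_{s\le t}\ell_s(i)$, $L_t^*=\min_iL_t(i)$ and $L^*=L_T^*$. The
\emph{deficit} of action $i$ and its running maximum are
\[
g_t(i)=L_t(i)-L_t^*,\qquad D_t(i)=\max_{0\le s\le t}g_s(i).
\]
A deficit changes by at most $1$ per step, and an action of deficit $0$ is a
\emph{leader}. The loss of agent $v$ is $\LL_t(v)=\sum_{s\le t}\ell_s(I_s(v))$,
and its expected regret is $R_T(v)=\E[\LL_T(v)]-L^*$.

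\begin{defn}
For an integer $r\ge1$, let $M_r(v)=\min\{|\N_r(v)|,K\}$. Define
\[
\tau_v=\min\{r\ge1:rM_r(v)\ge K\},\qquad
\Psi_v(L)=\tau_v+\max_{\tau_v\le r\le L}\sqrt{rK/M_r(v)}.
\]
Throughout, radii are integers and a maximum over no radii equals $0$.
\end{defn}

We use three elementary lemmas, proved in the appendix. The first describes $\Psi_v$.

\begin{lem}\label{lem:psi}
For every agent $v$ and every $L\ge0$:
\begin{enumerate}
\item $\Psi_v(L)\ge\sqrt L$.
\item If $h\ge0$ is an integer and $\tau_v\le r\le L+h$, then
$rK/M_r(v)\le\Psi_v(L)^2+h\tau_v$.
\item $\Psi_v(L)\le\sqrt{(1+K/|\N(v)|)L}+1+K/|\N(v)|$.
\item $\Psi_v(L)\le\sqrt{(1+K/N)L}+K/N+3\sqrt K$.
\end{enumerate}
\end{lem}

The other two are standard; for the last, compare \citet{miller}.

\begin{lem}\label{lem:conc}
Let $X_t\ge0$ be integrable and determined by time $t$, and let $\lambda>0$. Each
of the following holds with probability at least $1-e^{-\lambda}$:
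\[
\text{(i)}\ \ \sum_t\frac{X_t}{1+X_t}\le\sum_t\E_t[X_t]+\lambda,\qquad
\text{(ii)}\ \ \sum_t\E_t\left[\frac{X_t}{1+X_t}\right]\le\sum_tX_t+\lambda.
\]
\end{lem}

\begin{lem}\label{lem:exp}
Let $c_1,\dots,c_K$ be reals and let $Z_1,\dots,Z_K$ be independent exponential
variables of mean $1$. For an integer $m\ge1$, the probability that more than $m$
of the numbers $c_i-Z_i$ lie within $2$ of their minimum is at most $e^{-m/8}$.
\end{lem}

The policy has a confidence parameter $\delta\in(0,1/2]$. We set
\[
\iota=\ln(KT/\delta),\qquad\lambda=\lceil100\iota\rceil,\qquad C=\lambda^{10},
\qquad\HH=\{2^j:j\ge0,\ 2^j\le2T\},
\]
and call the elements of $\HH$ \emph{scales}. We will freely use that $\iota>2$,
that $|\HH|$ and $1+\log_2K$ are at most $2\iota$, and that $1+\ln K$ and
$1+\ln T$ are at most $\iota$. In our bounds, $\tO$ hides powers of $\lambda$.

\section{Cooperative probing}\label{sec:probe}

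In each step, an agent either \emph{probes} an action on behalf of the network
or plays from its shortlist. Agent $u$ probes action $i$ in step $t$ with
probability $y_t^u(i)$, using fresh randomness. It then creates a record $m_t(u)$
containing $u$, $t$, the vector $y_t^u$, and the probed action and its loss, if
there was a probe. Every agent forwards each new record in the step after
receiving it. So at time $t$, agent $v$ holds $m_s(u)$ exactly when
$u\in\N_{t-s+1}(v)$. In particular, it knows $M_r(v)$ for all $r\le t$.

All quantities below belong to one agent $v$, whose name we usually omit. For
$s\le t$, let $B_{s,t}(i)$ indicate that some agent of $\N_{t-s+1}(v)$ probed $i$
in step $s$, and let
\[
q_{s,t}(i)=\E_s[B_{s,t}(i)]=1-\prod_{u\in\N_{t-s+1}(v)}\big(1-y_s^u(i)\big).
\]
At time $t\ge1$ the agent computes, for each action $i$, the confidence bounds
\begin{align}
\lo L_t(i)&=\max_{1/\gamma\in\HH}\bigg\{\sum_{s\le t}
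\frac{B_{s,t}(i)\ell_s(i)}{q_{s,t}(i)+\gamma}-\frac\lambda\gamma\bigg\},
\label{eq:lcb}\\
\up L_t(i)&=\min_{1/\gamma\in\HH}\bigg\{\sum_{s\le t:\,q_{s,t}(i)\ge2\gamma}
\frac{B_{s,t}(i)\ell_s(i)}{q_{s,t}(i)-\gamma}
+\big|\{s\le t:q_{s,t}(i)<2\gamma\}\big|+\frac\lambda\gamma\bigg\}.
\label{eq:ucb}
\end{align}
Both are $0$ at time $0$. From these it obtains
\[
\up L_t^*=\min_i\up L_t(i),\quad
\Lambda_t=\max_{0\le s\le t}\up L_s^*,\quad
\lo g_t(i)=\lo L_t(i)-\up L_t^*,\quad
\lo D_t(i)=\max_{0\le s\le t}\lo g_s(i).
\]

Each scale $h$ has an \emph{active set} $A_t^h=\{i:\lo D_t(i)<h\}$. An action
leaves this set for good once it is known to have been $h$ behind. The aim of
scale $h$ is to estimate its active actions to within a small fraction of $h$.
The agent's share $d_t^h$ of the required sampling, and the rate $x_t^h$ that it
actually supplies, are
\begin{equation}\label{eq:rate}
d_t^h=\frac C{h^2}\max\left\{\frac r{M_r(v)}:
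\frac h{\lambda^3}\le r\le\min\big\{t,\max\{\Lambda_t,h\}\big\}\right\},\qquad
x_t^h=\frac1{\lambda^2}\min\left\{\frac1{|A_t^h|},d_t^h\right\},
\end{equation}
with $1/0=\infty$. Note that $x_t^h$ is nondecreasing in $t$.
Algorithm~\ref{alg:probe} gives the resulting procedure. The probability
$\omega_t=1-\sum_iy_t(i)$ of not probing is at least $1-|\HH|/\lambda^2\ge1/2$.

\begin{algorithm}[ht]
\caption{Cooperative-Probing, agent $v$}\label{alg:probe}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Set $y_t(i)\gets\sum_{h\in\HH}x_{t-1}^h\I\{i\in A_{t-1}^h\}$ for all $i\in A$.
\State Probe action $i$ with probability $y_t(i)$. With the remaining probability,
play by Algorithm~\ref{alg:short}.
\State Send $m_t(v)$ and all records not yet forwarded to the neighbors, and
receive theirs.
\State Compute \eqref{eq:lcb}, \eqref{eq:ucb}, the active sets and the
rates \eqref{eq:rate}.
\EndFor
\end{algorithmic}
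\end{algorithm}

\section{Playing from a shortlist}\label{sec:short}

Nothing in this section affects the records or the probing decisions.

\subsection{Computing the shortlist}

Before the first step, the agent draws independent exponential variables
$Z_1,\dots,Z_K$ of mean $1$. Action $i$ is \emph{trailing} at time $t$ if
$\lo g_t(i)\ge\frac12\lo D_t(i)+2$. A time $t\ge1$ is \emph{settled} if at each
time in $[2^{\lfloor\log_2t\rfloor},t]$ exactly one action is not trailing. Time
$0$ is unsettled. The unsettled times of each block $[2^j,2^{j+1})$ form a suffix
of it, so the unsettled times up to $T$ form at most $|\HH|$ intervals.

At a settled time $t$, the shortlist $S_t$ consists of the action that is not
trailing. Otherwise, for each $h\in\HH$ and $b\in\{0,1\}$, the agent puts in $S_t$
the $\min\{\lambda,K\}$ actions with the smallest \emph{score}
\[
\up L_t(i)-\frac{bh}2\I\{i\notin A_t^h\}-\sigma_hZ_i,
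\qquad\text{where }\sigma_h=\frac{16h}{\lambda^2}.
\]
The choice $b=1$ favors eliminated actions, so that the agent can follow them
well before they regain the lead. We have $|S_t|\le2|\HH|\lambda\le n$, where
$n=\lambda^2$.

\subsection{Choosing within the shortlist}

The agent runs a bandit algorithm on $n$ \emph{slots}, given in
Algorithm~\ref{alg:short}. In step $t$, every action of $S_{t-1}$ owns a slot, and
it keeps this slot for as long as it stays on the shortlist. The unowned slots
hold copies of an action of $S_{t-1}$. We write $\ell_t[j]$ for the loss of the
action in slot $j$.

\begin{algorithm}[ht]
\caption{Follow-the-Shortlist, agent $v$, step $t$}\label{alg:short}
\begin{algorithmic}[1]
\State Let $1/\kappa_t$ be the largest power of two not exceeding
$\sqrt{1+\LL_{t-1}}$. Set $\eta\gets\kappa_t/(5n)$.
\State If $t=1$ or $\kappa_t\ne\kappa_{t-1}$, reset $p_t$ to the uniform
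distribution on the slots.
\State Let $\tilde p_t$ be $p_t$ conditioned on the set $\{j:p_t(j)\ge\eta\}$.
\State If the agent does not probe, draw a slot from $\tilde p_t$ and play its action.
\State Set $\hat\ell_t(j)\gets\ell_t[j]/(\omega_t\tilde p_t(j)+\eta)$ if slot $j$ was
drawn, and $\hat\ell_t(j)\gets0$ otherwise.
\State Let $p_t'(j)\propto p_t(j)e^{-\eta\hat\ell_t(j)}$ be a distribution, and set
$p_{t+1}(j)\gets(1-\frac\eta T)p_t'(j)+\frac\eta{nT}$.
\end{algorithmic}
\end{algorithm}

\section{Regret analysis}\label{sec:analysis}

Until Section~\ref{sec:lower}, all agents run Algorithms~\ref{alg:probe}
and~\ref{alg:short}. Our target for agent $v$ is
\[
\rho_v=\lambda^5\Psi_v(L^*)+\lambda^{10}\tau_v.
\]
If $h\ge\rho_v$ is a scale and $h/\lambda^3\le r\le L^*+h$, then $r\ge\tau_v$, and
Lemma~\ref{lem:psi} gives
\begin{equation}\label{eq:radius}
\frac{CKr}{M_r(v)}\le C\Psi_v(L^*)^2+Ch\tau_v\le h\rho_v.
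\end{equation}

\subsection{Analyzing the confidence bounds}

Let $W_t(i)=\up L_t(i)-\lo L_t(i)$. We call an agent \emph{valid} if for all $t$,
$i$ and $1/\gamma\in\HH$ we have $\lo L_t(i)\le L_t(i)\le\up L_t(i)$ and
\begin{equation}\label{eq:width}
W_t(i)\le\big|\{s\le t:q_{s,t}(i)<2\gamma\}\big|
+5\gamma\sum_{s\le t:\,q_{s,t}(i)\ge2\gamma}\frac{\ell_s(i)}{q_{s,t}(i)}
+\frac{4\lambda}\gamma.
\end{equation}
A valid agent has $\lo g_t\le g_t$, $\lo D_t\le D_t$ and $\Lambda_t\ge L_t^*$. In
particular, action $i$ can leave its active set of scale $h$ at time $t$ only if
$g_t(i)\ge h$.

\begin{lem}\label{lem:valid}
Each agent is valid with probability at least $1-\delta/(4KT)$.
\end{lem}

\begin{proof}
Fix $t,i,\gamma$ and abbreviate $B=B_{s,t}(i)$, $q=q_{s,t}(i)$, $\ell=\ell_s(i)$.
We apply Lemma~\ref{lem:conc} three times.

For the lower bound, apply (i) to $X_s=\gamma B\ell/q$, with $0/0=0$. Here
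$X_s/(1+X_s)\ge\gamma B\ell/(q+\gamma)$ and $\E_s[X_s]\le\gamma\ell$.

For the upper bound, apply (ii) to $X_s=\I\{q\ge2\gamma\}\gamma B\ell/(q-\gamma)$.
When $q\ge2\gamma$,
\[
\E_s\left[\frac{X_s}{1+X_s}\right]=\frac{q\gamma\ell}{q-\gamma+\gamma\ell}\ge\gamma\ell,
\]
and each of the other steps has loss at most $1$.

Finally, let $X_s=\I\{q\ge2\gamma\}2\gamma^2B\ell/(q^2-\gamma^2)$. Subtracting
\eqref{eq:lcb} from \eqref{eq:ucb} gives
$W_t(i)\le|\{s:q<2\gamma\}|+(\sum_sX_s+2\lambda)/\gamma$. Since $X_s\le2/3$, part
(i) gives $\sum_sX_s\le\frac53(\sum_s\E_s[X_s]+\lambda)$. When $q\ge2\gamma$ we
have $\E_s[X_s]\le8\gamma^2\ell/(3q)$, and \eqref{eq:width} follows. The total
failure probability is at most $3KT|\HH|e^{-\lambda}\le\delta/(4KT)$.
\end{proof}

An agent with a large ball takes a small share of the sampling. The next lemma
will show that the shares near $v$ still add up to enough.

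\begin{lem}\label{lem:helpers}
For every $v$ and $r\ge1$ there is a set $H_r(v)$ of agents within distance
$2\iota r$ of $v$, such that $M_r(v)\le|H_r(v)|\le K$ and $M_r(u)\le2|H_r(v)|$ for
all $u\in H_r(v)$.
\end{lem}

\begin{proof}
Start with $w=v$. While some $u\in\N_r(w)$ has $M_r(u)>2M_r(w)$, replace $w$ by
$u$. This happens at most $\log_2K$ times. Then take any $M_r(w)$ agents of
$\N_r(w)$. They are within distance $(1+\log_2K)r$ of $v$.
\end{proof}

Fix such sets, and call the agents of $\bigcup_{r\le T}H_r(v)$ the \emph{helpers}
of $v$. They appear only in the analysis. There are at most $KT$ of them, which is
why $N$ will not enter the logarithmic factors of Theorem~\ref{thm:main}. We say
that an agent is \emph{$\rho$-accurate at time $t$} if
\[
W_t(i)\le2\lambda^{-2}\max\{D_t(i),\rho\}\qquad\text{for all }i\in A.
\]

\begin{lem}\label{lem:accurate}
Let $t\le T$ and $\max\{C,\sqrt{CL_t^*}\}\le\rho\le T$. Suppose that $v$ and its
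helpers are valid, and that one of the following holds:
\begin{enumerate}
\item[(a)] $\rho\ge\rho_v$.
\item[(b)] Every helper has $|A_s^h|d_s^h\le1$ for all $s<t$ and all scales $h\ge\rho$.
\end{enumerate}
Then $v$ is $\rho$-accurate at time $t$.
\end{lem}

\begin{proof}
Fix $i$, and let $h$ be the scale with $h/2\le\max\{D_t(i),\rho\}<h$. It suffices
to show that $W_t(i)\le h/\lambda^2$. For $s\le t$ define
\[
z_s=\min\big\{s-1,\ t-s+1,\ \max\{L_{s-1}^*,h\}\big\}.
\]
Call $s$ \emph{inner} if $z_s\ge h/(40\lambda^2)$. At most $h/(20\lambda^2)+1$ steps
are not inner.

Let $s$ be inner, and put $r=\lfloor z_s/(2\iota)\rfloor$ and $H=H_r(v)$. Since
$h\ge C$,
\[
z_s\ge r\ge50z_s/\lambda-1\ge40z_s/\lambda\ge h/\lambda^3.
\]
Also $H\subseteq\N_{t-s+1}(v)$. Consider an agent $u\in H$ at time $s-1$. As $u$
is valid, $i$ lies in its active set $A_{s-1}^h$, and $r$ is an admissible radius
in \eqref{eq:rate}. Hence its share is $d_{s-1}^h\ge Cr/(2|H|h^2)$. The same lower
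bound holds for $1/|A_{s-1}^h|$. In case (b) this is immediate, and in case (a)
inequality \eqref{eq:radius} gives
$1/K\ge Cr/(M_r(v)h^2)\ge Cr/(|H|h^2)$. Therefore
\[
\sum_{u\in H}y_s^u(i)\ge\frac{Cr}{2\lambda^2h^2}\ge\frac{20\lambda^7z_s}{h^2}.
\]
Using $1-e^{-x}\ge x/(1+x)$, we conclude that
\begin{equation}\label{eq:q}
\frac1{q_{s,t}(i)}\le1+\frac{h^2}{20\lambda^7z_s}\le\frac{3h}{\lambda^5}.
\end{equation}

Since $D_t(i)<h$, we have
$\max\{1,L_s(i)\}\le L_{s-1}^*+h+1\le3\max\{L_{s-1}^*,h\}$. Thus
\[
\sum_{s\text{ inner}}\frac{\ell_s(i)}{z_s}
\le\sum_{s\text{ inner}}\left(\frac1{s-1}+\frac1{t-s+1}
+\frac{3\ell_s(i)}{\max\{1,L_s(i)\}}\right)\le5(1+\ln T)\le\frac\lambda{20}.
\]
We also have $L_t(i)\le L_t^*+h\le2h^2/C$.

Choose $1/\gamma\in\HH$ in the interval $(h/(32\lambda^3),h/(16\lambda^3)]$. By
\eqref{eq:q}, inner steps have $q_{s,t}(i)\ge2\gamma$. Any other step contributes at
most $5/2$ to \eqref{eq:width}. So
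\[
W_t(i)\le\frac52\left(\frac h{20\lambda^2}+1\right)
+\frac{160\lambda^3}h\left(\frac{2h^2}{\lambda^{10}}+\frac{h^2}{400\lambda^6}\right)
+\frac h{4\lambda^2},
\]
and each of the three terms is at most $h/(4\lambda^2)$.
\end{proof}

\subsection{Analyzing the cost of probing}

Because elimination is permanent, the cost of probing an action telescopes. Fix an
agent and a horizon $1\le T'\le T$. Let $t(i,h)$ be the last time $t<T'$ with
$i\in A_t^h$; it exists since $A_0^h=A$. Define
\[
\bar x(i,h)=x_{t(i,h)}^h,\qquad
Q_h(T')=\sum_{i\in A}\bar x(i,h)\big(g_{t(i,h)}(i)+1\big).
\]

\begin{lem}\label{lem:cost}
The following always hold.
\begin{enumerate}
\item $\sum_{t<T'}(\omega_{t+1}-\omega_t)^+\le\sum_{h,i}\bar x(i,h)\le10^{-3}$.
\item For all $0\le T_0\le T'$,
$\ \sum_{t=T_0+1}^{T'}\sum_iy_t(i)\big(g_t(i)-g_{t-1}(i)\big)\le\sum_hQ_h(T')$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The rates are nondecreasing, so
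$\omega_{t+1}-\omega_t\le\sum_hx_{t-1}^h|A_{t-1}^h\setminus A_t^h|$. This gives the
first inequality. For a fixed $h$, the action with the $j$-th largest value of
$t(i,h)$ has $|A_{t(i,h)}^h|\ge j$, and so $\bar x(i,h)\le1/(j\lambda^2)$. The total
is at most $|\HH|(1+\ln K)/\lambda^2\le10^{-3}$.

2. The pair $(i,h)$ contributes $\sum_{t=T_0}^{t(i,h)}x_t^h(g_{t+1}(i)-g_t(i))$.
Deficits are nonnegative and the rates are nondecreasing, so summation by parts
bounds this by $\bar x(i,h)g_{t(i,h)+1}(i)\le\bar x(i,h)(g_{t(i,h)}(i)+1)$.
\end{proof}

\subsection{Analyzing Follow-the-Shortlist}

We measure the play on the shortlist by its slightly discounted expected loss,
\[
a_t=(1-\kappa_t)\sum_j\tilde p_t(j)\ell_t[j]\in[0,1].
\]

\begin{lem}\label{lem:slots}
With probability at least $1-\delta/4$, the following hold for all $s\le t\le T$.
\begin{enumerate}
\item If $i\in S_{k-1}$ for all $k\in[s,t]$, then
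$\sum_{k=s}^ta_k\le\sum_{k=s}^t\ell_k(i)+30\lambda^3\sqrt{1+\LL_t}$.
\item $\LL_t\le\sum_{k\le t}\big(\omega_ka_k+\sum_iy_k(i)\ell_k(i)\big)
+(\lambda+6)\sqrt{1+\LL_t}$.
\end{enumerate}
\end{lem}

\begin{proof}
1. First consider an interval $I$ on which $\kappa_k=\kappa$ is constant, and let
$\eta=\kappa/(5n)\ge1/(5n\sqrt T)$. At the end of $I$ we use the value of $p$ before
any reset. Let
\[
\mu_k=-\frac1\eta\ln\sum_jp_k(j)e^{-\eta\hat\ell_k(j)}\ge0,
\qquad\text{so that}\qquad p_k'(j)=p_k(j)e^{\eta(\mu_k-\hat\ell_k(j))}.
\]
We claim that every slot $j$ satisfies
\begin{equation}\label{eq:two}
\Big|\sum_{k\in I}\big(\mu_k-\hat\ell_k(j)\big)\Big|\le\frac\lambda\eta.
\end{equation}
On the one hand,
$\ln p_{k+1}(j)\ge\ln p_k(j)+\eta(\mu_k-\hat\ell_k(j))-1/T$ and
$\eta/(nT)\le p_k(j)\le1$. Hence
$\eta\sum_I(\mu_k-\hat\ell_k(j))\le\ln(nT/\eta)+1\le\lambda$.

On the other hand, let $f(x)=\ln\max\{x,\eta/e\}$. Then
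$f(p_k'(j))\le f(p_k(j))+\eta(\mu_k-\hat\ell_k(j))$. If $\hat\ell_k(j)=0$, this
follows from $\mu_k\ge0$. Otherwise $p_k(j)\ge\eta$ and $\eta\hat\ell_k(j)\le1$, so
$p_k'(j)\ge\eta/e$ and equality holds. Also $f(p_{k+1}(j))\le f(p_k'(j))+1/T$. Hence
$\eta\sum_I(\hat\ell_k(j)-\mu_k)\le\ln(e/\eta)+1\le\lambda$, which proves
\eqref{eq:two}.

Let $X_k=\ell_k(I_k)/\omega_k\le2$ if the agent does not probe in step $k$, and
$X_k=0$ otherwise. Let $\pi_k\in[1-n\eta,1]$ be the $p_k$-probability of
$\{j:p_k(j)\ge\eta\}$. If slot $j$ is drawn, then
\[
p_k(j)\hat\ell_k(j)=\frac{\pi_k}{\omega_k}\big(\ell_k[j]-\eta\hat\ell_k(j)\big)\le2.
\]
With $e^{-x}\le1-x+x^2/2$ for $x\ge0$, this gives
\[
\mu_k\ge\sum_jp_k(j)\Big(\hat\ell_k(j)-\frac\eta2\hat\ell_k(j)^2\Big)
\ge(1-n\eta)X_k-3\eta\sum_j\hat\ell_k(j).
\]
Summing over $I$ and using \eqref{eq:two} for all $n$ slots, we get
\[
(1-n\eta)\sum_IX_k\le(1+3n\eta)\sum_I\mu_k+3n\lambda.
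\]
Apply Lemma~\ref{lem:conc}(ii) to $\eta X_k$, and Lemma~\ref{lem:conc}(i) as for the
lower bound in Lemma~\ref{lem:valid}. They give
\[
(1-2\eta)\sum_I\E_k[X_k]\le\sum_IX_k+\frac\lambda\eta,\qquad
\sum_I\hat\ell_k(j)\le\sum_I\ell_k[j]+\frac\lambda\eta.
\]
Formally, we apply the lemma for every fixed $I$, $j$ and $1/\kappa\in\HH$, after
multiplying the variables by $\I\{k\in I,\kappa_k=\kappa\}$, which is known before
step $k$. The last two displays and \eqref{eq:two} yield
\[
(1-n\eta)(1-2\eta)\sum_I\E_k[X_k]
\le(1+3n\eta)\Big(\sum_I\ell_k[j]+\frac{3\lambda}\eta\Big).
\]
Now $a_k=(1-5n\eta)\E_k[X_k]$ and $(1-n\eta)(1-2\eta)/(1+3n\eta)\ge1-5n\eta$. Hence
$\sum_Ia_k\le\sum_I\ell_k[j]+15\lambda^3/\kappa$. To finish, take $j$ to be the slot
owned by $i$, and split $[s,t]$ according to the value of $\kappa_k$. The distinct
values of $1/\kappa_k$ sum to at most $2\sqrt{1+\LL_t}$.

2. Let $X_k'=(1-\kappa_k)\ell_k(I_k)$, so that
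$\E_k[X_k']\le\omega_ka_k+\sum_iy_k(i)\ell_k(i)$. For each $1/\gamma\in\HH$,
Lemma~\ref{lem:conc}(i) applied to $\gamma X_k'$ gives
\[
\sum_{k\le t}X_k'\le\sum_{k\le t}\E_k[X_k']+\gamma\LL_t+\lambda/\gamma.
\]
Take $1/\gamma$ to be the largest power of two not exceeding $\sqrt{1+\LL_t}$. Then
the last two terms sum to at most $(\lambda+2)\sqrt{1+\LL_t}$. Moreover,
$\kappa_k\le2/\sqrt{\LL_k}$, so $\sum_{k\le t}\kappa_k\ell_k(I_k)\le4\sqrt{\LL_t}$.

The failure probabilities in both parts sum to at most
$T^2|\HH|(n+2)e^{-\lambda}\le\delta/4$.
\end{proof}

For a scale $h$ and $b\in\{0,1\}$, define the error-free versions of the score,
\[
Y_t(i)=L_t(i)-\frac{bh}2\I\{i\notin A_t^h\},\qquad P_t(i)=Y_t(i)-\sigma_hZ_i,
\]
and let $Y_t^*$ and $P_t^*$ be their minima over $i$. We call an agent
\emph{typical} if the conclusions of Lemma~\ref{lem:slots} hold, $\max_iZ_i\le3\iota$,
and for all $t,h,b$ at most $\lambda$ actions have $P_t(i)\le P_t^*+2\sigma_h$.

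The active sets are functions of the fixed losses and of the probing randomness, so
they are independent of the $Z_i$. By Lemmas~\ref{lem:exp} and~\ref{lem:slots}, an
agent fails to be typical with probability at most
\begin{equation}\label{eq:typical}
\delta/4+Ke^{-3\iota}+2|\HH|(T+1)e^{-\lambda/8}\le\delta/2.
\end{equation}
The next lemma shows that the agent keeps pace with $Y_t^*$ on every interval,
however often the shortlist changes.

\begin{lem}\label{lem:track}
Suppose the agent is valid and typical. Let $T'\le T$, and let
$h\ge2\lambda^5\sqrt{1+\LL_{T'}}$ be a scale such that $W_t(i)\le\sigma_h$ whenever
$t\le T'$ and $g_t(i)\le h$. Then for $b\in\{0,1\}$ and all $0\le s\le t\le T'$,
\[
\sum_{k=s+1}^ta_k\le Y_t^*-Y_s^*+\frac h{80}.
\]
\end{lem}

\begin{proof}
Write $\sigma=\sigma_h$. We have $\sigma\ge1+30\lambda^3\sqrt{1+\LL_{T'}}$ and
\begin{equation}\label{eq:sigma}
|\HH|(3\iota+1)\sigma\le112\iota^2h/\lambda^2\le h/80.
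\end{equation}

\emph{Settled times.} Let $k<T'$ be settled, with $S_k=\{i^\circ\}$. Every other
action $i$ is trailing, so $g_{k+1}(i)\ge1+\lo D_k(i)/2>0$. Thus $i^\circ$ is the
leader at time $k+1$, and it does not leave the active set at that time. If
$i\ne i^\circ$ is not in $A_{k+1}^h$, then $\lo D_k(i)\ge h$ or $g_{k+1}(i)\ge h$, and
in both cases $g_{k+1}(i)\ge h/2$. Hence
$Y_{k+1}(i)\ge L_{k+1}^*\ge Y_{k+1}(i^\circ)$ for all $i\ne i^\circ$. Since all slots
hold $i^\circ$ in step $k+1$,
\[
a_{k+1}\le\ell_{k+1}(i^\circ)=Y_{k+1}(i^\circ)-Y_k(i^\circ)\le Y_{k+1}^*-Y_k^*.
\]

\emph{Unsettled times.} Call $i$ \emph{close} at time $k\le T'$ if
$P_k(i)\le P_k^*+\sigma$. Since $P_k^*\le L_k^*$, a close action has
$g_k(i)\le h/2+(3\iota+1)\sigma<h$. This has two consequences. First, it does not
leave the active set at time $k$, so $P_k(i)-P_{k-1}(i)=\ell_k(i)$ when $k\ge1$.
Second, its score is at most $P_k(i)+W_k(i)\le P_k^*+2\sigma$. Every action $i'$ has
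score at least $P_k(i')$, so at most $\lambda$ actions have a score this small. Hence
$i\in S_k$ if $k$ is unsettled.

Suppose that the times $s,\dots,t-1$ are all unsettled. We prove by induction on $t$
that
\begin{equation}\label{eq:run}
\sum_{k=s+1}^ta_k\le P_t^*-P_s^*+\sigma.
\end{equation}
The case $t=s$ is trivial. For $t>s$, let $i$ minimize $P_t$. Let $t'$ be the last
time in $[s,t)$ at which $i$ is not close, or $t'=s$ if there is none. Then $i$ is
close at times $t'+1,\dots,t$. Bound $a_{t'+1}$ by $1$, and apply
Lemma~\ref{lem:slots} to the steps $t'+2,\dots,t$. This gives
\[
\sum_{k=t'+1}^ta_k\le\sum_{k=t'+1}^t\ell_k(i)+\sigma=P_t^*-P_{t'}(i)+\sigma.
\]
If $i$ is close at $t'$, then $t'=s$ and \eqref{eq:run} follows. Otherwise the right
side is at most $P_t^*-P_{t'}^*$, and we add the induction hypothesis for $t'$.

The right side of \eqref{eq:run} is at most $Y_t^*-Y_s^*+(3\iota+1)\sigma$. A general
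interval splits into settled times and at most $|\HH|$ unsettled intervals. Summing
over the pieces and using \eqref{eq:sigma} proves the lemma.
\end{proof}

\subsection{Small-loss individual regret}

Accuracy only controls $W_t(i)$ in terms of $D_t(i)$, which can be far larger than
$\rho$ even for the best action. So Lemma~\ref{lem:track} may apply only at a very
large scale $h$. We now show that in this case the agent also gains a constant
fraction of $h$.

\begin{lem}\label{lem:comeback}
Let $1\le T'\le T$ and $\rho\ge1$. Suppose the agent is valid, typical and
$\rho$-accurate at all times up to $T'$. Then there is a set $\HH'$ of scales such that
\[
\LL_{T'}-L_{T'}^*\le4\rho+10\lambda^5\sqrt{1+L_{T'}^*}+25C+2\sum_{h'\in\HH'}Q_{h'}(T'),
\]
and every $h'\in\HH'$ satisfies $h'\ge\rho$, $\Lambda_{T'}\le L_{T'}^*+h'$ and
$Q_{h'}(T')\le3h'\sum_i\bar x(i,h')$.
\end{lem}

\begin{proof}
Let $R=\LL_{T'}-L_{T'}^*$, and let $h_0$ be the least power of two that is at least
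$\max\{\rho,2\lambda^5\sqrt{1+\LL_{T'}}\}$. We will find $\HH'$ such that, with
$Q=\sum_{h'\in\HH'}Q_{h'}(T')$,
\begin{equation}\label{eq:goal}
R\le h_0+Q+(\lambda+6)\sqrt{1+\LL_{T'}}.
\end{equation}
This suffices, because for $R\ge0$ it implies
\[
R\le2\rho+Q+5\lambda^5\sqrt{1+L_{T'}^*+R}
\le2\rho+Q+5\lambda^5\sqrt{1+L_{T'}^*}+\frac R2+\frac{25C}2.
\]
If $h_0>T$, then \eqref{eq:goal} holds with $\HH'=\emptyset$. So assume $h_0\le T$.

\emph{Choosing the scale.} Say that there is a \emph{comeback of size $x$} if
$D_t(i)\ge2x$ and $g_t(i)\le x/4$ for some $i$ and some $t\le T'$. Let $h$ be the
largest power of two $x\ge h_0$ with a comeback of size $x$, or $h=h_0$ if there is
none. Then $h\le T$ is a scale, and there is no comeback of size $4h$. So for
$t\le T'$,
\[
g_t(i)\le h\quad\Longrightarrow\quad D_t(i)<8h
\quad\Longrightarrow\quad W_t(i)\le\sigma_h.
\]
Thus Lemma~\ref{lem:track} applies to $h$. Taking $i$ to be a leader also gives
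$\up L_t^*\le L_t^*+\sigma_h$, and hence $\Lambda_{T'}\le L_{T'}^*+h$.

Next, for every scale $h'\ge h$ and every $t\le T'$,
\begin{equation}\label{eq:elim}
D_t(i)\ge2h'\quad\Longrightarrow\quad\lo D_t(i)\ge h'.
\end{equation}
Indeed, at the first time $s$ with $g_s(i)\ge2h'$ we have $D_s(i)\le3h'$, so
$\lo g_s(i)\ge2h'-6h'/\lambda^2-\sigma_h\ge h'$. It follows that for every scale $h'$,
\[
Q_{h'}(T')\le3\max\{h',h\}\sum_i\bar x(i,h').
\]
Therefore $\HH'=\{h'\in\HH:h'>h\}$ has the required properties. By
Lemma~\ref{lem:cost}, the other scales satisfy $\sum_{h'\le h}Q_{h'}(T')\le3h/1000$.

\emph{The gain from a comeback.} Let $c_t=a_t-(L_t^*-L_{t-1}^*)$. By
Lemma~\ref{lem:track} with $b=0$, the sum of the $c_t$ over any interval in $[1,T']$
is at most $h/80$. We claim that
\begin{equation}\label{eq:gain}
\sum_{t\le T'}c_t\le\frac h{40}-\frac{h-h_0}4.
\end{equation}
This is clear if $h=h_0$. Otherwise, some action $i$ has a comeback of size $h$ at a
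time $t$. By \eqref{eq:elim} we have $i\notin A_t^h$, so for $b=1$,
\[
Y_t^*\le L_t(i)-h/2\le L_t^*-h/4.
\]
Apply Lemma~\ref{lem:track} with $b=1$ to the steps up to $t$, where $Y_0^*=0$, and
with $b=0$ to the later steps. This proves \eqref{eq:gain}.

\emph{Adding the probes.} The sequence $\omega_t-1/2$ takes values in $[0,1/2]$.
Decomposing it into its level sets writes it as a nonnegative combination of
indicators of intervals. The total weight is
$\omega_1-1/2+\sum_{t<T'}(\omega_{t+1}-\omega_t)^+$, which is at most $1$ by
Lemma~\ref{lem:cost}. Hence
\[
\sum_{t\le T'}\omega_tc_t\le\frac12\sum_{t\le T'}c_t+\frac h{80}
\le\frac h{40}-\frac{h-h_0}8.
\]
Since $\omega_t+\sum_iy_t(i)=1$, Lemma~\ref{lem:cost} now gives
\begin{align*}
\sum_{t\le T'}\Big(\omega_ta_t+\sum_iy_t(i)\ell_t(i)\Big)-L_{T'}^*
&=\sum_{t\le T'}\omega_tc_t+\sum_{t\le T'}\sum_iy_t(i)\big(g_t(i)-g_{t-1}(i)\big)\\
&\le\frac h{40}-\frac{h-h_0}8+\frac{3h}{1000}+Q\le h_0+Q.
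\end{align*}
Part 2 of Lemma~\ref{lem:slots} turns this into \eqref{eq:goal}.
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $K,T\ge2$, $\delta\in(0,1/2]$ and $\lambda=\lceil100\ln(KT/\delta)\rceil$. For
every connected graph, every loss sequence and every agent $v$, with probability at
least $1-\delta$,
\[
\LL_T(v)-L^*\le30\left(\lambda^5\Psi_v(L^*)+\lambda^{10}\tau_v\right)
=\tO\big(\Psi_v(L^*)\big).
\]
\end{thm}

\begin{proof}
The bound equals $30\rho_v$, so we may assume $\rho_v\le T$. By Lemma~\ref{lem:valid}
and \eqref{eq:typical}, with probability at least $1-\delta$ agent $v$ is typical, and
$v$ and its at most $KT$ helpers are valid. Lemma~\ref{lem:psi} gives
$\rho_v\ge\max\{C,\sqrt{CL^*}\}$. So $v$ is $\rho_v$-accurate at all times, by case (a)
of Lemma~\ref{lem:accurate}.

Apply Lemma~\ref{lem:comeback} with $T'=T$ and $\rho=\rho_v$, and let $h\in\HH'$. Every
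radius admissible in \eqref{eq:rate} satisfies $h/\lambda^3\le r\le L^*+h$. By
\eqref{eq:radius}, $d_t^h\le\rho_v/(Kh)$ for all $t$, and hence
$Q_h(T)\le3\rho_v/\lambda^2$. The regret is therefore at most
\[
4\rho_v+\big(10\lambda^5\sqrt{1+L^*}+25\lambda^{10}\big)+\frac{6|\HH|\rho_v}{\lambda^2}
\le4\rho_v+25\rho_v+\rho_v.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:main}
With $\delta=1/T$, every agent $v$ satisfies both
\[
R_T(v)=\tO\left(\sqrt{\Big(1+\frac KN\Big)L^*}+\frac KN+\sqrt K\right)
\]
and
\[
R_T(v)=\tO\left(\sqrt{\Big(1+\frac K{|\N(v)|}\Big)L^*}+1+\frac K{|\N(v)|}\right).
\]
The hidden factors depend only on $\ln(KT)$. In particular, \eqref{eq:old} holds for
all $T\ge2$.
\end{cor}

\begin{proof}
The failure event of Theorem~\ref{thm:main} adds at most $1$ to the expected regret.
Both bounds then follow from Lemma~\ref{lem:psi}. For the last claim, use $L^*\le T$,
$R_T(v)\le T$ and $\min\{T,x\}\le\sqrt{xT}$.
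\end{proof}

\subsection{Gap-dependent individual regret}

A loss sequence has \emph{gaps $\Delta_i>0$ with slack $\beta\ge0$} if for some action
$i^*$,
\begin{equation}\label{eq:gaps}
\sum_{k=s+1}^t\big(\ell_k(i)-\ell_k(i^*)\big)\ge\Delta_i(t-s)-\beta
\qquad\text{for all }i\ne i^*\text{ and }0\le s\le t\le T.
\end{equation}
We write $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. The agents do not know whether
\eqref{eq:gaps} holds. For the next result they need an upper bound on $N$, which is
used only to choose $\delta$.

\begin{thm}\label{thm:gap}
Let $\delta\le1/(NT)$. If the losses satisfy \eqref{eq:gaps}, then every agent $v$ of a
connected graph has
\[
R_T(v)\le110\lambda^{10}\Phi,\qquad\text{where}\quad
\Phi=\frac1{\Delta_{\min}}+\frac1N\sum_{i\ne i^*}\frac1{\Delta_i}+\sqrt K+\beta.
\]
\end{thm}

\begin{proof}
We may assume $8C\Phi\le T$. Then $\rho(t)=\max\{8C\Phi,2\sqrt{Ct}\}$ is at most $T$
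for all $t\le T$. We work on the event that all agents are valid and $v$ is typical,
which has probability at least $1-1/T$.

Condition \eqref{eq:gaps} gives $D_t(i^*)\le\beta$. For $i\ne i^*$ and $s\le t$, it
also gives $g_t(i)\ge L_t(i)-L_t(i^*)\ge L_s(i)-L_s(i^*)-\beta\ge g_s(i)-2\beta$. So for
$i\ne i^*$,
\[
D_t(i)\le g_t(i)+2\beta,\qquad g_t(i)\ge\Delta_it-\beta.
\]
Let $N'=\min\{N,K\}$, and note that $\sum_{i\ne i^*}1/\Delta_i\le N'\Phi$. By
connectivity, $M_r(u)\ge\min\{r,N'\}$. Hence every agent has
\begin{equation}\label{eq:demand}
d_s^h\le Ch^{-2}(1+s/N').
\end{equation}

\emph{Accuracy implies elimination.} Suppose an agent is $\rho(s)$-accurate at time $s$,
and let $i\ne i^*$. Since $2\sqrt{Cs}\le C\Phi+s/\Phi\le C\Phi+g_s(i)+\beta$, we have
$\rho(s)\le8C\Phi+g_s(i)$. Therefore
\begin{equation}\label{eq:seen}
\lo g_s(i)\ge g_s(i)-W_s(i)-\beta-W_s(i^*)
\ge\frac34g_s(i)-\frac{\rho(s)}8\ge\frac58g_s(i)-C\Phi.
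\end{equation}
It follows that
\begin{equation}\label{eq:active}
i\in A_s^h\setminus\{i^*\}\quad\Longrightarrow\quad
\max\{g_s(i)+1,\ \Delta_is\}\le2(h+C\Phi).
\end{equation}
The right side is at most $3h$ when $h\ge8C\Phi$.

\emph{Elimination implies accuracy.} We show by induction on $t$ that all agents are
$\rho(t)$-accurate at time $t$. This is trivial for $t=0$. Let $s<t$ and let
$h\ge\rho(t)$ be a scale. By \eqref{eq:demand} and \eqref{eq:active}, every agent has
\[
|A_s^h|d_s^h\le\frac C{h^2}\bigg(K+s+\sum_{i\ne i^*}\frac{3h}{N'\Delta_i}\bigg)
\le\frac C{h^2}\big(\Phi^2+s+3h\Phi\big)\le\frac1{64}+\frac14+\frac38<1.
\]
Case (b) of Lemma~\ref{lem:accurate} completes the induction.

\emph{The cost of probing.} We claim that $\sum_hQ_h(T')\le C\Phi$ for every $T'$. The
pairs $(i,h)$ with $i=i^*$ or $h<8C\Phi$ have $g_{t(i,h)}(i)+1\le18C\Phi$. By
Lemma~\ref{lem:cost} they contribute at most $18C\Phi/1000$ in total. At a scale
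$h\ge8C\Phi$, by \eqref{eq:demand} and \eqref{eq:active}, the actions $i\ne i^*$
contribute at most
\[
\sum_{i\ne i^*}3h\cdot\frac C{\lambda^2h^2}\Big(1+\frac{3h}{N'\Delta_i}\Big)
\le\frac{3C}{\lambda^2}\Big(\frac Kh+3\Phi\Big)\le\frac{12C\Phi}{\lambda^2}.
\]
Summing over the scales proves the claim.

\emph{The regret.} Let $T_0=\min\{T,\lceil18C\Phi^2\rceil\}$, so that
$\rho(T_0)\le9C\Phi$. Lemma~\ref{lem:comeback} with $T'=T_0$ and $\rho=9C\Phi$ gives
\[
\LL_{T_0}-L_{T_0}^*\le(36+45+25+2)C\Phi=108C\Phi.
\]
For $s\ge9C\Phi^2$ and $i\ne i^*$, we have
$g_s(i)\ge9C\Phi-\beta\ge8(C\Phi+\beta+2)$. By \eqref{eq:seen},
\[
\lo g_s(i)\ge\tfrac12g_s(i)+\beta+2\ge\tfrac12\lo D_s(i)+2,
\]
so $i$ is trailing. The action $i^*$ is then the leader, and it is not trailing. Hence
every time $s\ge18C\Phi^2$ is settled, with $S_s=\{i^*\}$. By Lemma~\ref{lem:cost},
\[
\sum_{t>T_0}\E_t[\ell_t(I_t)]-(L^*-L_{T_0}^*)
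=\sum_{t>T_0}\sum_iy_t(i)\big(g_t(i)-g_{t-1}(i)\big)\le C\Phi.
\]
The variable $\LL_{T_0}+\sum_{t>T_0}\E_t[\ell_t(I_t)]-L^*$ has mean $R_T(v)$. It is
always at most $T$, and it is at most $109C\Phi$ on our event. Thus
$R_T(v)\le109C\Phi+1$.
\end{proof}

\begin{cor}
Let $\delta\le1/(NT)$. Suppose the vectors $\ell_t$ are drawn independently, with
$\E[\ell_t(i)-\ell_t(i^*)]\ge\Delta_i>0$ for all $t$ and all $i\ne i^*$. Then every agent
has
\[
\E[\LL_T(v)-L^*]=\tO\bigg(\frac1{\Delta_{\min}}
+\frac1N\sum_{i\ne i^*}\frac1{\Delta_i}+\sqrt K\bigg).
\]
\end{cor}

\begin{proof}
Let $\beta=\lambda/\Delta_{\min}$. By Hoeffding's inequality, the sum in \eqref{eq:gaps}
over an interval of length $m\ge1$ is below $\Delta_im/2-\beta$ with probability at most
\[
\exp\big(-(\Delta_im/2+\beta)^2/(2m)\big)\le e^{-\Delta_i\beta}\le e^{-\lambda}.
\]
So the losses have gaps $\Delta_i/2$ with slack $\beta$, except with probability
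$KT^2e^{-\lambda}\le1/T$. Apply Theorem~\ref{thm:gap} conditionally on the losses.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}

Finally, we show that Theorem~\ref{thm:main} is tight for each agent separately, up to
its logarithmic factors.

\begin{thm}\label{thm:lower}
Fix a connected graph, an agent $v$ and $0\le L\le T$. Consider any policy, even one whose
agents know $G$, $v$ and $L$, share randomness, and send arbitrary messages to their
neighbors. There is a loss sequence with $L^*\le L$ on which
\[
R_T(v)\ge\tfrac1{40}\min\{T,\Psi_v(L)\}.
\]
\end{thm}

\begin{proof}
We use random loss sequences, so we may fix the randomness of the agents. Let
\[
\Gamma_t=\{(u,s):1\le s\le t,\ \mathrm{dist}_G(u,v)\le t-s\}.
\]
Messages cross one edge per step. So for $(u,s)\in\Gamma_t$, the action $I_s(u)$ is
determined by the losses observed at the pairs of $\Gamma_t$ with earlier steps.

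\emph{The term $\tau_v$.} Give a uniformly random action $i^*$ loss $0$ in all steps, and
give all other actions loss $1$. Then $L^*=0$. If $t=1$ or $t\le(\tau_v-1)/2$, then
$|\Gamma_t|\le K/2$, by the minimality of $\tau_v$. Consider the actions that would be
played in $\Gamma_t$ if all losses were $1$. With probability at least $1/2$ they do not
include $i^*$. In that case the actual play in $\Gamma_t$ is the same, and $v$ loses $1$ in
step $t$. There are at least $\min\{T,\tau_v\}/4$ such steps, so the regret is at least
$\min\{T,\tau_v\}/8$.

\emph{The term of radius $r$.} Let $\tau_v\le r\le L$, and put
$\varepsilon=\frac18\sqrt{K/(rM_r(v))}\le\frac18$. Under $\mathbb P_0$, the losses in the
first $r$ steps are independent Bernoulli variables of mean $1/2$, and later losses are
$0$. The law $\mathbb P_i$ is the same, except that action $i$ has mean $1/2-\varepsilon$
in the first $r$ steps. In all cases $L^*\le r\le L$.

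Let $n_i$ count the steps $s$ in which $I_s(u)=i$ for some $(u,s)\in\Gamma_r$. At most
$M_r(v)$ distinct actions are played in each step of $\Gamma_r$, so
$\sum_in_i\le rM_r(v)$. By the chain rule, the Kullback--Leibler divergence between the
laws of the observations in $\Gamma_r$ under $\mathbb P_0$ and $\mathbb P_i$ is
\[
-\tfrac12\ln(1-4\varepsilon^2)\,\E_{\mathbb P_0}[n_i]\le4\varepsilon^2\E_{\mathbb P_0}[n_i].
\]
Let $T_i$ count the plays of $i$ by $v$ in the first $r$ steps. It is a function of these
observations, so Pinsker's and Jensen's inequalities give
\[
\frac1K\sum_i\E_{\mathbb P_i}[T_i]
\le\frac rK+r\sqrt{\frac{2\varepsilon^2rM_r(v)}K}\le\frac{3r}4.
\]
The expected regret under $\mathbb P_i$ is at least
$\varepsilon(r-\E_{\mathbb P_i}[T_i])$. For some $i$, this is at least
$\varepsilon r/4=\frac1{32}\sqrt{rK/M_r(v)}$.

If $\tau_v>T$, the first construction proves the theorem. Otherwise, take the better of
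the two constructions, and use $\max\{x/8,y/32\}\ge(x+y)/40$.
\end{proof}

\section{Conclusions}\label{sec:conc}

When observations can be forwarded, the best individual regret that agent $v$ can guarantee
on sequences with $L^*\le L$ is $\min\{T,\Psi_v(L)\}$, up to factors polylogarithmic in
$KT$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). One policy attains this rate for all
agents and all $L$ at once, and it also adapts to gaps (Theorem~\ref{thm:gap}).
\citet{baron} asked whether the regret on an unknown graph must grow with the number of
agents. Corollary~\ref{cor:main} shows that it need not, given forwarding and up to these
factors.

We do not know the optimal logarithmic factors. It is also open whether the same bounds
hold when each message contains only $\tO(K)$ numbers, and whether
Theorem~\ref{thm:gap} holds without a known upper bound on $N$.

\begin{thebibliography}{99}
\bibitem[Allenberg et al.(2006)]{allenberg}
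C. Allenberg, P. Auer, L. Gy\"orfi and G. Ottucs\'ak. Hannan consistency in on-line
learning in case of unbounded losses under partial monitoring. \emph{ALT}, 2006.
\bibitem[Auer et al.(2002)]{auer}
P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit
problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch}
B. Awerbuch and R. Kleinberg. Competitive collaborative learning. \emph{JCSS}, 74(8), 2008.
\bibitem[Bar-On and Mansour(2019)]{baron}
Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed
bandits. \emph{NeurIPS}, 2019. arXiv:1907.03346.
\bibitem[Barnea et al.(2025)]{barnea}
I. Barnea, T. Lancewicki and Y. Mansour. Individual regret in cooperative stochastic
multi-armed bandits. \emph{NeurIPS}, 2025. arXiv:2411.06501.
\bibitem[Bubeck and Slivkins(2012)]{bubeck}
S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits.
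\emph{COLT}, 2012.
\bibitem[Cesa-Bianchi et al.(2019)]{cgm}
N. Cesa-Bianchi, C. Gentile and Y. Mansour. Delay and cooperation in nonstochastic bandits.
\emph{JMLR}, 20, 2019.
\bibitem[Even-Dar et al.(2006)]{evendar}
E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the
multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem[Falck and Orton(2022)]{falck}
D. Falck and T. Orton. Trading off resource budgets for improved regret bounds.
arXiv:2210.05789, 2022.
\bibitem[Herbster and Warmuth(1998)]{herbster}
M. Herbster and M. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem[Ito et al.(2020)]{ito}
S. Ito et al. Delay and cooperation in nonstochastic linear bandits. \emph{NeurIPS}, 2020.
\bibitem[Kalai and Vempala(2005)]{kalai}
A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{JCSS},
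71(3), 2005.
\bibitem[Koc\'ak et al.(2014)]{kocak}
T. Koc\'ak, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in
bandit problems with side observations. \emph{NIPS}, 2014.
\bibitem[Lykouris et al.(2018)]{lykouris}
T. Lykouris, K. Sridharan and \'E. Tardos. Small-loss bounds for online learning with
partial information. \emph{COLT}, 2018. arXiv:1711.03639.
\bibitem[Miller et al.(2015)]{miller}
G. Miller, R. Peng, A. Vladu and S. C. Xu. Improved parallel algorithms for spanners and
hopsets. \emph{SPAA}, 2015.
\bibitem[Neu(2015)]{neu}
G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic
bandits. \emph{NIPS}, 2015.
\bibitem[Peng and Rubinstein(2023)]{pengrub}
B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning.
\emph{FOCS}, 2023.
\bibitem[Peng and Zhang(2023)]{pengzhang}
B. Peng and F. Zhang. Online prediction in sub-linear space. \emph{SODA}, 2023.
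\bibitem[Qian and Wei(2026)]{qian}
J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits
with deterministic losses. arXiv:2602.07418, 2026.
\bibitem[Qiu et al.(2026)]{qiu}
H. Qiu, M. Zhang and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial
bandits: a black-box approach. arXiv:2602.06404, 2026.
\bibitem[Seldin et al.(2014)]{seldin}
Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and
multiarmed bandits with paid observations. \emph{ICML}, 2014.
\bibitem[Yi and Vojnovi\'c(2023)]{yi}
J. Yi and M. Vojnovi\'c. On regret-optimal cooperative nonstochastic multi-armed bandits.
\emph{AAMAS}, 2023. arXiv:2211.17154.
\end{thebibliography}

\appendix
\section{Supplementary material to Section \ref{sec:prelim}}

\subsubsection*{Proof of Lemma \ref{lem:psi}}

We omit $v$ from the notation.
\begin{enumerate}
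\item If $L<\tau$, then $\sqrt L\le\tau$. Otherwise, $M_r\le K$ gives
$\Psi(L)\ge1+\sqrt{\lfloor L\rfloor}\ge\sqrt L$.
\item Since $r\ge\tau$, we have $K/M_r\le K/M_\tau\le\tau$. Let
$r_0=\min\{r,\lfloor L\rfloor\}$, so that $(r-r_0)K/M_r\le h\tau$. If $r_0<\tau$, then
$r_0K/M_r\le\tau^2\le\Psi(L)^2$. Otherwise $r_0K/M_r\le r_0K/M_{r_0}\le\Psi(L)^2$.
\item We have $K/M_r\le1+K/|\N(v)|$ and $\tau\le\lceil K/|\N(v)|\rceil$.
\item By connectivity, $M_r\ge\min\{r,N,K\}$. Hence
$\tau\le\lceil\max\{\sqrt K,K/N\}\rceil\le2\sqrt K+K/N$, and
$rK/M_r\le\max\{K,(1+K/N)r\}$.\qed
\end{enumerate}

\subsubsection*{Proof of Lemma \ref{lem:conc}}

Let $\phi(x)=x/(1+x)$. For $x\ge0$ we have $e^{\phi(x)}\le1+x$ and $e^{-x}\le1-\phi(x)$.
Therefore
\[
\E_t\big[e^{\phi(X_t)-\E_t[X_t]}\big]\le1,\qquad
\E_t\big[e^{\E_t[\phi(X_t)]-X_t}\big]\le1.
\]
In each case, the product of the exponentials over $t$ has mean at most $1$. Markov's
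inequality gives the claim.\qed

\subsubsection*{Proof of Lemma \ref{lem:exp}}

We may assume $K>m$. The variables $X_i=Z_i-c_i$ are almost surely distinct. Condition on
the set $U$ of indices of the $m$ largest, and on the values of all the others, whose
maximum we call $x$. Then the $X_i$ with $i\in U$ are independent, each conditioned to exceed
$x$. By memorylessness, each exceeds $x+2$ with probability at least $e^{-2}>1/8$. If more
than $m$ variables are within $2$ of the maximum, then none exceeds $x+2$. This has
probability at most $(1-1/8)^m\le e^{-m/8}$.\qed

\end{document}
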